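\documentclass[11pt,a4paper,oneside]{amsart}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ff}{\mathbb{F}_2}
\newcommand{\vones}{\mathbf{1}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\pat}{pat}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\gr}{gr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Lattice-Free Orbit Polytopes and Hilbert's Tenth Problem}
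\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A \emph{core point} of a finite group of unimodular matrices is an integral vector whose orbit polytope contains no integral points besides its vertices. Convex integer programs with this symmetry can be restricted to core points, so one would like to describe them. We show that this is as hard as solving arbitrary Diophantine equations. No algorithm decides, given $n$ and a finite subgroup of $\GL_n(\zz)$ with one-dimensional fixed space, whether the group has a lattice-free orbit polytope of the largest possible dimension $n-1$. The volume of the smallest such polytope has no computable bound in $n$. For these groups one cannot compute, even approximately, the growth exponent of the number of core points, or the smallest dimension of a subspace to which all invariant integer programs can be restricted. For transitive permutation groups we prove a universality theorem: up to a constant multiplicity, the integral zeros of any integer polynomial occur as the core points of a suitable transitive group in a translate of an invariant subspace. Hence there is one fixed transitive group for which it is undecidable which translates of a fixed invariant subspace contain a core point.
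\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\Gamma\le\GL_n(\zz)$ be a finite group, for instance a group of coordinate permutations. A vector $z\in\zz^n$ is a \emph{core point} if its orbit polytope $\conv(\Gamma z)$ is lattice-free, that is, has no integral points other than its vertices. A symmetric convex program in real variables can be restricted to the fixed space of $\Gamma$. With integer variables, the core points take over the role of the fixed space \cite{BHJ13,HRS13}. They depend only on the group. The hope is therefore to describe them once and to use the description for all problems with this symmetry.

Herr, Rehn and Sch\"urmann \cite{HRS15} showed that the core points of a transitive permutation group lie near invariant subspaces, and that a $2$-homogeneous group has finitely many of them up to translation. For many other groups they constructed infinite families along invariant subspaces, and they suggested that infinite core sets might be handled by parametrizations or approximations. Such descriptions were later found in important cases. Ladisch and Sch\"urmann \cite{LS18} obtain all core points of a QI-group, for instance of a transitive group of prime degree, from finitely many by applying the normalizer. Shahverdi, Banihashemi and Bremner \cite{SBB20} give outer approximations for cyclic groups. The examples in \cite{HRS15} are governed by simple arithmetic, such as coprimality conditions and Fibonacci numbers. This raises the question whether the core points of every group admit an effective description.

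In this paper we answer the question in the negative, in two ways.

First, we consider finite groups $\Gamma\le\GL_n(\zz)$ with one-dimensional fixed space, where the group is the only input and $n$ is unbounded. We prove that the following problems are undecidable.
\begin{itemize}
\item Does $\Gamma$ have a lattice-free orbit polytope of dimension $n-1$?
\item Does it have infinitely many, up to unimodular equivalence?
\item Do the core points of $\Gamma$ span $\rr^n$?
\end{itemize}
The smallest such polytope can be larger than any computable function of $n$. This is in contrast to explicit volume bounds in the theory of lattice polytopes, such as that of \cite{LZ91} for polytopes with a given positive number of interior lattice points. It is also impossible to estimate how much the symmetry is worth. No algorithm distinguishes the groups whose integer programs can all be restricted to one subspace of dimension at most $\log n$ from those which need dimension at least $n-\log n$. The same holds for the growth exponent of the number of core points.

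Second, we consider transitive permutation groups, the setting of \cite{HRS15}. We show that their core points along an invariant subspace can form an arbitrary Diophantine set. In particular, there is a single transitive group whose core set has a non-recursive projection onto an invariant subspace. Table~\ref{tab:overview} places these results next to the known ones.

\begin{table}[htb]
\caption{Descriptions of core sets}\label{tab:overview}
\small
\begin{tabular}{@{}lll@{}}
\toprule
groups & core points & \\
\midrule
$2$-homogeneous & finitely many up to translation & \cite{HRS15}\\
QI-groups & finitely many up to normalizer equivalence & \cite{LS18}\\
transitive & any Diophantine set can occur in a slice & Theorem~\ref{thm:transitive}\\
finite in $\GL_n(\zz)$ & span and growth are not computable & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

Encoding equations by linear dependencies among vectors goes back to von Staudt, and we use it in the form of von Neumann's frames \cite{vN60}. It underlies the universality theorems of Mn\"ev \cite{Mne88} and Richter-Gebert \cite{Ric96}, and Sturmfels' work on rational realizability of polytopes \cite{Stu87}. Universality theorems of other kinds for integral points in polytopes appear in \cite{DO06,QL26}. In these results one prescribes a combinatorial type or a particular polytope. For our first group of results we can prescribe only a group. We have no control over the point whose orbit is taken, and all constraints on it have to come from lattice-freeness. The only deep result that we use is the Davis--Putnam--Robinson--Matiyasevich theorem. The question of \cite{HRS15} whether the set of \emph{all} core points is finite is a different one and is not addressed here.

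\bigskip

The paper proceeds as follows. Section~\ref{sec:basic} fixes notation. In Section~\ref{sec:arithmetic} we study a group $B$ of signed $4\times4$ permutation matrices. We show that the absence of certain lattice points in its orbit polytopes expresses linear dependence and unimodularity exactly, and hence any Diophantine equation. In Section~\ref{sec:matrix} we combine any finite list of such conditions into the lattice-freeness of one orbit polytope. We add coordinates that vanish on every core point which does not encode a solution, and deduce the undecidability results. In Section~\ref{sec:transitive} we transfer the construction to transitive permutation groups.

\section{Basic definitions}\label{sec:basic}

\subsection{Groups and core points}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard unit vectors, and $\vones$ for an all-ones vector. It is convenient to let a finite group $\Gamma$ act linearly on an arbitrary lattice $\Lambda$. Choosing a basis of $\Lambda$ turns this into a subgroup of $\GL_n(\zz)$. Algorithms receive such a group as a list of matrices.

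\begin{definition}
A point $z\in\Lambda$ is a \emph{core point} of $\Gamma$ if $\conv(\Gamma z)\cap\Lambda=\Gamma z$.
\end{definition}

An orbit lies on a sphere for a $\Gamma$-invariant Euclidean norm, so all its points are vertices of the orbit polytope. Hence a core point of $\Gamma$ is a core point of every subgroup. If a $\Gamma$-invariant convex set contains lattice points, then those of minimal norm are core points (cf.~\cite[Theorem~4]{HRS13}). If the fixed space of $\Gamma$ is one-dimensional, then every orbit lies in an affine hyperplane, so orbit polytopes have dimension at most $n-1$.

We often describe a point of $\conv(\Gamma z)$ as the mean of $\gamma z$ for a random element $\gamma\in\Gamma$. The \emph{support} consists of the elements with positive probability.

The following two numbers measure how useful the symmetry is for integer programming.

\begin{definition}
Let $\Gamma\le\GL_n(\zz)$ be finite. The \emph{reduction dimension} $\red(\Gamma)$ is the smallest dimension of a linear subspace $U$ such that every $\Gamma$-invariant convex set that meets $\zz^n$ also meets $U\cap\zz^n$. The \emph{growth exponent} is
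\[
\gr(\Gamma)=\limsup_{R\to\infty}\frac{\log\#\{\text{core points in }[-R,R]^n\}}{\log R}.
\]
\end{definition}

A subspace $U$ has the property in this definition if and only if it meets every orbit of core points. Without the integrality requirement, the corresponding dimension would simply be that of the fixed space.

\subsection{Diophantine equations}

We use the negative solution of Hilbert's tenth problem in the following form (see \cite{Mat93}).

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich]\label{thm:dprm}
For every recursively enumerable set $A\subseteq\zz_{\ge0}$ there is a polynomial $F\in\zz[a_1,\dots,a_\nu]$ such that $A$ is the set of first coordinates of the integral zeros of $F$. In particular, no algorithm decides whether a given integer polynomial has an integral zero.
\end{theorem}

\section{Integer arithmetic with a group of order 64}\label{sec:arithmetic}

In this section we translate a Diophantine equation into finitely many \emph{tests} on a tuple of vectors in $\zz^4$. Each test says that a certain orbit polytope misses a certain coset of a lattice. We define the tests in Section~\ref{sec:tests} and determine their meaning in Section~\ref{sec:meaning}. The translation is Proposition~\ref{prop:encoding}.

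\subsection{Tests}\label{sec:tests}

Let $h=\frac12(1,1,1,1)^\top$ and
\[
D=\zz^4\cup(\zz^4+h).
\]
The \emph{class} $\cl\colon D\to\ff$ is the homomorphism with kernel $\zz^4$. Note that $2D$ consists of the integral vectors whose four entries have the same parity.

Let $B$ be the group of matrices $\diag(\varepsilon)\Pi_\tau$, where $\varepsilon\in\{\pm1\}^4$ and $\Pi_\tau$ is the permutation matrix of an element $\tau$ of the Klein four-group $\{\mathrm{id},(12)(34),(13)(24),(14)(23)\}$. The group $B$ preserves $D$ and $\cl$, and it acts absolutely irreducibly on $\rr^4$. We need three simple facts.
\begin{enumerate}
\item[(B1)] Every row and every column of a matrix in $\conv B$ has $\ell_1$-norm at most one.
\item[(B2)] Every matrix with entries in $[-\frac14,\frac14]$ lies in $\conv B$.
\item[(B3)] If $\kappa\in\zz^4$ has even coordinate sum, then $b\kappa\equiv\kappa\pmod{2D}$ for all $b\in B$.
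\end{enumerate}
The first is clear. For (B2), the supports of the four matrices $\Pi_\tau$ partition the sixteen positions, so the matrix equals $\frac14\sum_\tau\diag(d_\tau)\Pi_\tau$ with $d_\tau\in[-1,1]^4$. For (B3), each $\tau$ maps a two-element subset of $[4]$ to itself or to its complement.

\begin{definition}
A \emph{configuration} is a tuple $w=(w_1,\dots,w_m)\in(\zz^4)^m$. A \emph{test} is a pair $(T,c)$ with $T\subseteq[m]$ and $c\in\ff^T$. The configuration $w$ \emph{fails} the test if there is a matrix $X\in\conv B$ such that
\[
Xw_t\in D\quad\text{and}\quad\cl(Xw_t)=c_t\qquad\text{for all }t\in T.
\]
Otherwise $w$ \emph{passes} the test.
\end{definition}

We call the configurations $(\pm bw_1,\dots,\pm bw_m)$, with $b\in B$ and arbitrary signs, \emph{equivalent} to $w$. Equivalent configurations pass the same tests.

To show that a test fails, we only use matrices of rank one. Let $Q=[-\frac12,\frac12]^4$.

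\begin{lemma}\label{lem:probe}
Let $x\in Q$ satisfy $\scp{x}{w_t}\in\zz$ for all $t\in T$. Then $w$ fails the test $(T,c)$ with $c_t=\scp{x}{w_t}\bmod 2$.
\end{lemma}

\begin{proof}
The matrix $X=hx^\top$ lies in $\conv B$ by (B2), and $Xw_t=\scp{x}{w_t}h$.
\end{proof}

\subsection{Unimodularity and linear dependence}\label{sec:meaning}

A \emph{coordinate lattice} is a lattice $\zz^J=\sum_{i\in J}\zz e_i$ with $J\subseteq[4]$. In the next two proofs, $M$ denotes the lattice generated by the vectors $w_t$, $t\in T$.

\begin{lemma}\label{lem:U}
A configuration $w$ passes all tests $(T,c)$ with $c\ne0$ if and only if the vectors $w_t$, $t\in T$, generate a coordinate lattice.
\end{lemma}

\begin{proof}
Suppose that $M=\zz^J$ and that $X\in\conv B$ maps $M$ into $D$. Vectors of class one have $\ell_1$-norm at least two, so (B1) gives $Xe_i\in\zz^4$ for $i\in J$. Thus all $Xw_t$, $t\in T$, have class zero.

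Conversely, suppose that $w$ passes these tests. We claim that every $x\in Q$ that is integral on $M$ is orthogonal to $M$. Otherwise $\scp{x}{M}=g\zz$ with an integer $g\ge1$. Then $x/g\in Q$ is integral on $M$ and takes an odd value on some $w_t$, which contradicts Lemma~\ref{lem:probe}.

Let $J$ be the set of coordinates that do not vanish identically on $M$, and assume $M\ne\zz^J$. Then some $x\in\rr^J\setminus\zz^J$ is integral on $M$. After subtracting a vector of $\zz^J$ we have $0\ne x\in Q$, so $x\perp M$ by the claim. Rescale $x$ so that $x\in Q$ and $x_i=\frac12$ for some $i\in J$. Then $x-e_i$ also lies in $Q$ and is integral on $M$, so it is orthogonal to $M$ as well. Hence $e_i\perp M$, contrary to $i\in J$.
\end{proof}

\begin{lemma}\label{lem:R}
Let $|T|\le3$ and $\beta\in\{0,1\}^T$, and suppose that $\sum_{t\in T}\beta_tw_t\in2D$. Then $w$ passes all tests $(T,c)$ with $\sum_t\beta_tc_t=1$ if and only if there is a relation
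\begin{equation}\label{eq:relation}
\sum_{t\in T}\alpha_tw_t=0\qquad\text{with }\alpha\in\zz^T,\quad\alpha\equiv\beta\pmod2.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:relation} holds and that $Xw_t\in D$ for $t\in T$. Applying $X$ and $\cl$ gives $\sum_t\beta_t\cl(Xw_t)=0$, so the tests are passed.

Now suppose that there is no such relation. This means that $s=\sum_t\beta_tw_t$ does not lie in $2M$. By Lemma~\ref{lem:probe} it suffices to find a point of $Q$ that is integral on $M$ and odd on $s$. Since $s\in2D$, there are two cases.

If all entries of $s$ are even, choose a homomorphism $M\to\zz$ that is odd on $s$, and write it as $\scp{x}{\cdot}$ with $x\in\rr^4$. Subtracting an integral vector moves $x$ into $Q$ and preserves both properties.

If all entries of $s$ are odd, we use that $M$ has rank at most three. There is an $x\in Q$ with $x\perp M$ and $x_i=\frac12$ for some $i$. Then $x-e_i\in Q$ is integral on $M$, and $\scp{x-e_i}{s}=-s_i$ is odd.
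\end{proof}

We write $\mathrm U(T)$ for the family of tests in Lemma~\ref{lem:U} and $\mathrm R(T;\beta)$ for the family in Lemma~\ref{lem:R}.

\begin{example}
Let $w_1=e_2$ and $w_2=\alpha e_1+\xi e_2$ with $\alpha\ne0$. If $\alpha=\pm1$, then $w$ passes $\mathrm U(\{1,2\})$, however large $\xi$ is. If $|\alpha|\ge2$, then $x=e_1/\alpha$ shows that $w$ fails the test with $c=(0,1)$. So these tests force the slope $\xi/\alpha$ to be an integer, without bounding it. $\blacksquare$
\end{example}

\subsection{Encoding an equation}\label{sec:encoding}

Let $F\in\zz[a_1,\dots,a_\nu]$ with $\nu\ge1$. We first split the equation $F=0$ into single operations on integers of known parity. Choose $\delta\ge\max(1,\deg F)$ and write
\[
2^\delta F(\xi_1/2,\dots,\xi_\nu/2)=G^+-G^-,
\]
where $G^\pm\in\zz[\xi_1,\dots,\xi_\nu]$ are non-zero and have non-negative coefficients. We compute $G^+$ and $G^-$ from $\xi_0=1$ and $\xi_1,\dots,\xi_\nu$ by additions and multiplications, with a new variable for each step. This gives a system in variables $\xi_0,\dots,\xi_N$ whose equations have the form
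\[
\xi_i+\xi_j=\xi_k\qquad\text{or}\qquad\xi_i\xi_j=\xi_k.
\]
We add one equation $\xi_i\xi_0=\xi_k$ that expresses $G^+=G^-$. For every $i$ we also add the trivial equations $\xi_i\xi_0=\xi_i$ and $\xi_0\xi_i=\xi_i$.

Let $\pi\in\{0,1\}^{N+1}$ list the parities of the values computed from $\xi_0=1$ and $\xi_1=\dots=\xi_\nu=0$. Since $2^\delta F(0)$ is even, $\pi$ satisfies all equations modulo two. By a \emph{solution} we mean an integral vector $\xi\equiv\pi\pmod2$ with $\xi_0=1$ that satisfies all equations. The solutions correspond bijectively to the integral zeros of $F$ by $\xi_i=2a_i$ for $i\in[\nu]$.

We give names to the $m$ vectors of a configuration. The first four are $f_1,\dots,f_4$. Then there are vectors $p_i,q_i,r_i$ for $0\le i\le N$, and one vector $s$ for each equation $\xi_i+\xi_j=\xi_k$. For $\xi\in\zz^{N+1}$ the \emph{model configuration} $w(\xi)$ is given by
\begin{gather*}
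f_i=e_i,\qquad p_i=e_1+\xi_ie_2,\qquad q_i=e_1+\xi_ie_3,\qquad r_i=e_2-\xi_ie_3,\\
s=e_1+\xi_ie_2+\xi_je_3.
\end{gather*}
The \emph{tests of $F$} consist of the following families, where we identify vectors with their indices:
\begin{enumerate}
\item[(T1)] $\mathrm U(f_i)$ for $i\in[4]$;
\item[(T2)] $\mathrm U(f_2,p_i)$, $\mathrm U(f_3,q_i)$ and $\mathrm U(f_3,r_i)$ for $0\le i\le N$;
\item[(T3)] $\mathrm U(f_1,p_0)$ and $\mathrm U(f_2,r_0)$;
\item[(T4)] $\mathrm R(p_i,q_k,r_j;1,1,\pi_i)$ for each equation $\xi_i\xi_j=\xi_k$;
\item[(T5)] for each equation $\xi_i+\xi_j=\xi_k$, with its vector $s$, the families $\mathrm U(f_2,f_3,s)$,
\[
\mathrm R(s,p_i,f_3;1,1,\pi_j),\quad \mathrm R(s,q_j,f_2;1,1,\pi_i),\quad \mathrm R(s,p_k,r_0;1,1,\pi_j).
\]
\end{enumerate}
If $\xi$ is a solution, then $w(\xi)$ satisfies the corresponding relations
\begin{equation}\label{eq:model}
p_i-q_k=\xi_ir_j,\qquad s-p_i=\xi_jf_3,\qquad s-q_j=\xi_if_2,\qquad s-p_k=-\xi_jr_0.
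\end{equation}
The configuration $\hat w=w(\pi)$ satisfies them modulo two.

The zero configuration passes all these tests, so we also need congruence conditions. They have to be invariant under equivalence, and this is the purpose of (B3). Let $\varepsilon_t\in\{0,1\}$ be the parity of the coordinate sum of $\hat w_t$, and let $\kappa_t=\hat w_t-\varepsilon_te_1$. We call a configuration $w$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
w_t-\varepsilon_tw_1\in\kappa_t+2D\qquad\text{for all }t\in[m].
\end{equation}
The admissible configurations form a coset of a subgroup containing $(2D)^m$. Each $\kappa_t$ has even coordinate sum, so by (B3) this coset is closed under equivalence. If $w_1=e_1$, then \eqref{eq:admissible} just says that $w_t\equiv\hat w_t\pmod{2D}$ for all $t$.

\begin{proposition}\label{prop:encoding}
A configuration $w$ is admissible and passes all tests of $F$ if and only if it is equivalent to $w(\xi)$ for a solution $\xi$. If in addition $f_1=e_1$, $p_0=e_1+e_2$ and $r_0=e_2-e_3$, then $w_t=\pm w(\xi)_t$ for all $t$.
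\end{proposition}

\begin{proof}
For a solution $\xi$, the configuration $w(\xi)$ is admissible because $\xi\equiv\pi$. It passes the tests by Lemma~\ref{lem:U}, Lemma~\ref{lem:R} and \eqref{eq:model}.

For the converse, let $w$ be admissible and pass all tests. By (T1), each $f_i$ is zero or a unit vector up to sign. If $f_1=0$, then \eqref{eq:admissible} gives $f_2\equiv e_2-e_1\pmod{2D}$, so $f_2$ has two odd entries, which is impossible. After applying an element of $B$ we may therefore assume $f_1=e_1$. Now $w_t\equiv\hat w_t\pmod{2D}$ for all $t$. So modulo two, each $w_t$ equals $\hat w_t$ or $\hat w_t+\vones$. In particular $f_i=\pm e_i$. Moreover, the hypothesis of Lemma~\ref{lem:R} holds for all families in (T4) and (T5).

By (T2), the vector $p_i$ has at most one non-zero entry outside position two, and this entry is $\pm1$. This excludes $p_i\equiv e_1+\pi_ie_2+\vones$ modulo two, so $p_i\equiv e_1+\pi_ie_2$. The same argument applies to $q_i$ and $r_i$. Thus, up to signs,
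\[
p_i=e_1+\xi_ie_2,\qquad q_i=e_1+\eta_ie_3,\qquad r_i=e_2-\zeta_ie_3
\]
with integers $\xi_i\equiv\eta_i\equiv\zeta_i\equiv\pi_i\pmod2$. Since $\pi_0=1$, (T3) gives $\xi_0,\zeta_0\in\{\pm1\}$. After changing the signs of the second and third coordinate if necessary, we have $\xi_0=\zeta_0=1$.

For an equation $\xi_i\xi_j=\xi_k$, the vectors $p_i,q_k,r_j$ are linearly dependent by (T4). Their determinant in the first three coordinates is $\xi_i\zeta_j-\eta_k$. The trivial equations therefore give $\eta_i=\xi_i$ and $\eta_i=\zeta_i$ for all $i$. It follows that $\xi$ satisfies all multiplicative equations.

Finally, consider an equation $\xi_i+\xi_j=\xi_k$. The vector $s$ has an odd coefficient in each of the three relations provided by (T5). The first two show that $s$ lies in
\[
\lin\{p_i,e_3\}\cap\lin\{q_j,e_2\}=\rr\,(e_1+\xi_ie_2+\xi_je_3).
\]
Admissibility gives $s\ne0$, and then $\mathrm U(f_2,f_3,s)$ gives $s=\pm(e_1+\xi_ie_2+\xi_je_3)$. The third relation shows $s\in\lin\{e_1+\xi_ke_2,\,e_2-e_3\}$, which means $\xi_i+\xi_j=\xi_k$.

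Hence $\xi$ is a solution and $w$ is equivalent to $w(\xi)$. Under the additional assumption of the proposition we did not have to apply any element of $B$.
\end{proof}

\section{Matrix groups -- undecidable core sets!}\label{sec:matrix}

In this section we build a group whose core points carry out all tests of $F$ at once. Our main result is the following.

\begin{theorem}\label{thm:main}
From a polynomial $F\in\zz[a_1,\dots,a_\nu]$ one can compute an integer $d$, and for every $K\ge1$ a finite $2$-group $\Gamma\le\GL_{d+K}(\zz)$, with the following properties. The fixed space of $\Gamma$ is one-dimensional. The decomposition $\rr^d\oplus\rr^K$ is invariant, and $\Gamma$ acts on $\rr^K$ by the scalars $\pm1$. Moreover:
\begin{enumerate}
\item[(i)] If $F$ has no integral zero, then all core points of $\Gamma$ lie in $\rr^d$.
\item[(ii)] If $F$ has an integral zero, then there is an $x\in\zz^d$ such that $(x,y)$ is a core point for every $y\in\zz^K$. If $K=1$ and $y\ne0$, then the orbit of $(x,y)$ spans $\rr^{d+1}$.
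\end{enumerate}
\end{theorem}

The construction has two steps. In Section~\ref{sec:selector} we arrange one face of the orbit polytope for each test. This works only for points in a prescribed coset $L$. In Section~\ref{sec:parity} we force the core points with $y\ne0$ into this coset. We draw the consequences in Section~\ref{sec:consequences}.

\subsection{One face for each test}\label{sec:selector}

Let $(T_j,c^{(j)})$, $j\in[l]$, be the tests of $F$. Note that $l\ge3$. We take a new symbol $j^*$ for each test and put
\[
\Omega=\{0,1,\dots,m\}\cup\{1^*,\dots,l^*\},\qquad E=\{\pm1\}^\Omega.
\]
Let $I$ be the set of non-empty subsets of $\Omega$, and let $I_j\subset I$ consist of the non-empty subsets of $T_j\cup\{j^*\}$. For $\sigma\in E$ and $S\in I$ we write $\sigma_S=\prod_{i\in S}\sigma_i$.

We consider points $z=(k,v,w)\in\zz\oplus\zz^I\oplus D^{m+1}$, where $w=(w_0,w_1,\dots,w_m)$ has one extra vector $w_0$. The group $\Gamma_0=B\times E$ acts on them by
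\[
(b,\sigma)z=\bigl(k,\;(\sigma_Sv_S)_{S\in I},\;(\sigma_tbw_t)_{0\le t\le m}\bigr).
\]
The \emph{pattern}
\[
\pat(z)=\bigl(k\bmod2,\;v\bmod2,\;(\cl w_t)_{0\le t\le m}\bigr)
\]
is a $\Gamma_0$-invariant homomorphism to a vector space over $\ff$. We single out the patterns
\[
P_0=\bigl(1,\;\vones_I,\;(1,0,\dots,0)\bigr),\qquad P_j=\bigl(1,\;\vones_{I_j},\;c^{(j)}\bigr)\quad(j\in[l]).
\]
Here $\vones_{I_j}$ is the characteristic vector of $I_j$, and $c^{(j)}$ is extended by zeros outside $T_j$. Now let
\begin{align*}
\Lambda_0&=\{z:\pat(z)\in\lin_{\ff}\{P_0,\dots,P_l\}\},\\
L&=\{z:\pat(z)=P_0\text{ and }(w_1,\dots,w_m)\text{ is admissible}\}.
\end{align*}
Then $\Lambda_0$ is a $\Gamma_0$-invariant lattice of full rank. The set $L$ is a $\Gamma_0$-invariant coset of a subgroup of $\Lambda_0$ containing $2\Lambda_0$, and $0\notin L$. We say that $z\in L$ passes or fails a test if $(w_1,\dots,w_m)$ does.

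\begin{lemma}\label{lem:selector}
Let $z=(k,v,w)\in L$.
\begin{enumerate}
\item[(i)] If $z$ fails one of the tests, then $\conv(\Gamma_0z)$ contains a point of $\Lambda_0\setminus L$.
\item[(ii)] If $z$ passes all tests, $k=1$, $v=\vones$ and $w_i=\pm e_i$ for $i\in[4]$, then $z$ is a core point of $\Gamma_0$ in $\Lambda_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X\in\conv B$ show that $z$ fails the $j$-th test, and let $b\in B$ be random with mean $X$. Independently, let $\sigma$ be uniform among the elements of $E$ that equal one on $T_j\cup\{j^*\}$. The mean of $\sigma_S$ is one for $S\in I_j$ and zero otherwise. So the mean of $(b,\sigma)z$ is $(k,v',w')$, where $v'_S=v_S$ for $S\in I_j$, $w'_t=Xw_t$ for $t\in T_j$, and all other components of $v'$ and $w'$ vanish. Since $k$ and all $v_S$ are odd, this point has pattern $P_j\ne P_0$.

(ii) Let $z'=(1,v',w')\in\Lambda_0$ be the mean of $(b,\sigma)z$ for a random element $(b,\sigma)$, and let $X$ be the mean of $b$. Each $v'_S$ is an integer in $[-1,1]$. It is odd if and only if $\sigma_S$ is constant on the support. Hence the family
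\[
\mathcal S=\{S\in I:v'_S\text{ is odd}\}
\]
contains the symmetric difference of any two distinct members.

Write $\pat(z')=\sum_{j\in J}P_j$ with $J\subseteq\{0,\dots,l\}$. The first coordinate shows that $|J|$ is odd. A set with at least two starred elements lies in $\mathcal S$ if and only if $0\in J$. The set $\{j^*\}$ lies in $\mathcal S$ if and only if exactly one of $0$ and $j$ lies in $J$.

Assume $|J|\ge3$. If $0\notin J$, choose distinct $i,j\in J$. Then $\{i^*\}$ and $\{j^*\}$ lie in $\mathcal S$, but $\{i^*,j^*\}$ does not. If $0\in J$, choose $j\in J\setminus\{0\}$ and a set $S$ of two other starred elements. Then $S$ and $S\cup\{j^*\}$ lie in $\mathcal S$, but $\{j^*\}$ does not. Both cases are impossible, so $\pat(z')=P_j$ for a single $j$.

If $j\ge1$, then $\sigma_t$ is constant on the support for each $t\in T_j$. So $Xw_t=\pm w'_t$ lies in $D$ and has class $c^{(j)}_t$. This contradicts the assumption that $z$ passes the $j$-th test.

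Thus $j=0$. Now $\sigma$ is constant on the support, and $Xw_t=\pm w'_t$ for all $t$. The vectors $Xe_1,\dots,Xe_4$ have class zero, so $X$ is integral. The vector $Xw_0$ has class one, so $X$ has no zero row. By (B1), each row of $X$ is a vertex of the cross-polytope. Therefore every $b$ in the support equals $X$, and $z'\in\Gamma_0z$.
\end{proof}

\subsection{Forcing the congruences}\label{sec:parity}

The parity argument of \cite[Lemma~18]{HRS15} shows that a group element which fixes a core point modulo two must fix it exactly. We use this idea to enforce membership in $L$.

Let $\Phi$ be the set of all homomorphisms $\varphi\colon\Lambda_0\to\ff$ that equal one on $L$. The image of $L$ in $\Lambda_0/2\Lambda_0$ is an affine subspace that misses the origin. Hence
\begin{equation}\label{eq:L}
L=\{z\in\Lambda_0:\varphi(z)=1\text{ for all }\varphi\in\Phi\}.
\end{equation}
The group $\Gamma_0$ permutes the finite set $\Phi$, and so it permutes the coordinates of $\zz^\Phi$. We define
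\begin{align*}
\Lambda_1&=\{(z,u)\in\Lambda_0\oplus\zz^\Phi:u_\varphi\equiv\varphi(z)\pmod 2\text{ for all }\varphi\in\Phi\},\\
\Lambda&=\Lambda_1\oplus\zz^K,\qquad\Gamma=\{\pm1\}^\Phi\rtimes\Gamma_0.
\end{align*}
For $\rho\in\{\pm1\}^\Phi$ put $\theta(\rho)=\prod_\varphi\rho_\varphi$. The group $\Gamma$ acts on $\Lambda$ by
\[
\rho\gamma\,(z,u,y)=\bigl(\gamma z,\;\diag(\rho)\,\gamma u,\;\theta(\rho)\,y\bigr).
\]

\begin{lemma}\label{lem:parity}
\leavevmode
\begin{enumerate}
\item[(i)] If $(z,u,y)$ is a core point of $\Gamma$ with $y\ne0$, then $\conv(\Gamma_0z)\cap\Lambda_0\subseteq L$.
\item[(ii)] If $z\in L$ is a core point of $\Gamma_0$, then $(z,\vones,y)$ is a core point of $\Gamma$ for every $y\in\zz^K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The last component of every point in the orbit is $\pm y$. So the orbit polytope contains no lattice point with last component zero. If some $u_\varphi$ were even, then changing the sign $\rho_\varphi$ and taking the midpoint would give such a point, namely $(z,u-u_\varphi e_\varphi,0)$. Hence all $u_\varphi$ are odd.

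Suppose that $z'\in\Lambda_0\setminus L$ is the mean of $\gamma z$ for a random $\gamma\in\Gamma_0$. Let $u'\in\{0,1\}^\Phi$ represent the values $\varphi(z')$. By \eqref{eq:L}, some entry of $u'$ is zero. Given $\gamma$, choose independent random signs $\rho_\varphi$ with means $u'_\varphi/(\gamma u)_\varphi\in[-1,1]$. One of these means is zero, so $\theta(\rho)$ has mean zero. The mean of $\rho\gamma(z,u,y)$ is then the lattice point $(z',u',0)$, a contradiction.

(ii) Let $(z',u',y')\in\Lambda$ be the mean of $\rho\gamma(z,\vones,y)$ for a random element $\rho\gamma$. Then $z'\in\Gamma_0z\subseteq L$, so all entries of $u'\in[-1,1]^\Phi$ are odd. This forces $\rho=u'$ on the support, and hence $y'=\theta(u')y$. So $(z',u',y')$ lies in the orbit.
\end{proof}

In the coordinates $(k,v,w,u,y)$, the group $\Gamma$ consists of signed permutation matrices. For $K=1$ the space decomposes orthogonally into the following invariant subspaces:
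\begin{equation}\label{eq:decomposition}
\rr\;\oplus\;\bigoplus_{S\in I}\rr\;\oplus\;\bigoplus_{t=0}^m\rr^4\;\oplus\;\bigoplus_{O}\rr^O\;\oplus\;\rr,
\end{equation}
where $O$ runs through the $\Gamma_0$-orbits on $\Phi$.

\begin{lemma}\label{lem:multiplicity}
The summands in \eqref{eq:decomposition} are absolutely irreducible and pairwise non-isomorphic.
\end{lemma}

\begin{proof}
The group $\{\pm1\}^\Phi$ acts trivially on the first three kinds of summands. The lines among them carry distinct characters of $E$. On each $\rr^4$ the group $B$ acts absolutely irreducibly, and $E$ acts by the character $\sigma_t$, which distinguishes these summands. On the coordinate axes of $\rr^\Phi$ the group $\{\pm1\}^\Phi$ acts by distinct non-trivial characters. The axes in $\rr^O$ are permuted transitively, so $\rr^O$ is absolutely irreducible. Finally, $\theta$ is none of these characters because $|\Phi|\ge2$. Indeed, $k\bmod2$ and $v_{\{1^*,2^*\}}\bmod2$ lie in $\Phi$ and differ on points with pattern $P_1$.
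\end{proof}

We can now assemble the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d$ be the rank of $\Lambda_1$. All objects above can be computed from $F$ and $K$. A basis of $\Lambda_1$, together with the standard basis of $\zz^K$, turns $\Gamma$ into a $2$-group of unimodular matrices. Its fixed space is the $k$-axis.

Let $(z,u,y)$ be a core point with $y\ne0$. By Lemma~\ref{lem:parity}(i) we have $z\in L$, and by Lemma~\ref{lem:selector}(i) the point $z$ passes all tests. Proposition~\ref{prop:encoding} shows that $(w_1,\dots,w_m)$ is equivalent to $w(\xi)$ for a solution $\xi$. So $F$ has an integral zero, which proves (i).

Conversely, let $\xi$ be a solution and let $z=(1,\vones,(h,w(\xi)))\in L$. By Proposition~\ref{prop:encoding} and Lemma~\ref{lem:selector}(ii), this is a core point of $\Gamma_0$. By Lemma~\ref{lem:parity}(ii), $(z,\vones,y)$ is a core point of $\Gamma$ for every $y$. For $K=1$ and $y\ne0$, all its components in \eqref{eq:decomposition} are non-zero. By Lemma~\ref{lem:multiplicity} it lies in no proper invariant subspace.
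\end{proof}

\subsection{Consequences}\label{sec:consequences}

\begin{corollary}\label{cor:undecidable}
The following problems are undecidable for finite $2$-groups $\Gamma\le\GL_n(\zz)$ with one-dimensional fixed space, where $n$ is part of the input.
\begin{enumerate}
\item[(i)] Does $\Gamma$ have a lattice-free orbit polytope of dimension $n-1$?
\item[(ii)] Does it have infinitely many, up to unimodular equivalence?
\item[(iii)] Do the core points of $\Gamma$ span $\rr^n$?
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $K=1$. If $F$ has no integral zero, then every lattice-free orbit polytope lies in a subspace $\{k=\mathrm{const},\,y=0\}$ of dimension $n-2$, and all three answers are negative. Otherwise the core points $(x,y)$ with $y\ne0$ have spanning orbits. Their orbit polytopes have dimension $n-1$ and volume proportional to $|y|$, so all three answers are positive. Now use Theorem~\ref{thm:dprm}.
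\end{proof}

Letting $K$ grow, we see that even very rough estimates are out of reach.

\begin{corollary}\label{cor:gap}
Let $g\colon\mathbb N\to\mathbb N$ be an unbounded computable function with $g(n)<n/2$. Among the finite groups $\Gamma\le\GL_n(\zz)$ with one-dimensional fixed space, no algorithm distinguishes those with
\[
\red(\Gamma)\le g(n)\quad\text{and}\quad\gr(\Gamma)\le g(n)
\]
from those with
\[
\red(\Gamma)\ge n-g(n)\quad\text{and}\quad\gr(\Gamma)\ge n-g(n).
\]
\end{corollary}

\begin{proof}
Given $F$, compute $d$ and search for $K\ge1$ with $g(d+K)\ge d$. Let $n=d+K$. If $F$ has no integral zero, then both numbers are at most $d\le g(n)$ by Theorem~\ref{thm:main}(i). Otherwise the core points $(x,y)$ show $\gr(\Gamma)\ge K\ge n-g(n)$. A subspace that meets the orbits of all these points projects onto $\rr^K$, so $\red(\Gamma)\ge K$ as well.
\end{proof}

In the next statement, volumes are normalized with respect to the lattice in the affine hull.

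\begin{corollary}\label{cor:volume}
There is no computable function $g$ with the following property: if a finite group $\Gamma\le\GL_n(\zz)$ with one-dimensional fixed space has a lattice-free orbit polytope of dimension $n-1$, then it has one of volume at most $g(n)$.
\end{corollary}

\begin{proof}
Take the group of Theorem~\ref{thm:main} with $K=1$, in the coordinates of \eqref{eq:decomposition}. Let $x$ be a core point whose orbit polytope $P$ has dimension $n-1$. Its components $x_i$ in the non-fixed summands $V_i$ are non-zero, so $\|x_i\|\ge1$.

We inscribe balls in $P$, in the spirit of \cite{BB05} and \cite[Theorem~9]{HRS15}. For a unit vector $e\in V_i$, the numbers $\bigl(1+\scp{\gamma x_i}{e}/\|x_i\|\bigr)/|\Gamma|$ form a probability distribution on $\Gamma$. By Lemma~\ref{lem:multiplicity} and Schur's orthogonality relations \cite[\S2.2]{Ser77}, the mean of $\gamma x$ is
\[
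\bar x+\frac{\|x_i\|}{\dim V_i}\,e,
\]
where $\bar x$ is the barycenter of the orbit. So $P$ contains a cross-polytope of dimension $n-1$ whose semi-axes in $V_i$ have length $\|x_i\|/n$. Hence the volume of $P$ is at least $C\max_i\|x_i\|$, with a constant $C>0$ that can be computed from $F$.

As in the proof of Theorem~\ref{thm:main}, the point $x$ encodes an integral zero $a$ of $F$, and its components $p_1,\dots,p_\nu$ satisfy $\|p_i\|^2=1+4a_i^2$. Therefore $g$ would give a computable bound for the smallest integral zero of any solvable $F$. This contradicts Theorem~\ref{thm:dprm}.
\end{proof}

\begin{remark}\label{rem:equations}
Every finite group $\Gamma\le\GL_n(\zz)$ arises from a permutation group and a system of invariant linear equations. Indeed, $z\mapsto(\gamma^{-1}z)_{\gamma\in\Gamma}$ identifies $\zz^n$ with the integral points of an invariant subspace of $(\rr^n)^\Gamma$, on which $\Gamma$ acts by permuting coordinates. So the three corollaries also hold for permutation groups restricted to a given rational invariant subspace of dimension $n$. The equations cannot simply be dropped: the unit vectors are core points of every permutation group, and they span the whole space.
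\end{remark}

\section{Transitive groups -- arbitrary Diophantine sets!}\label{sec:transitive}

We now turn to transitive permutation groups acting on all of $\zz^n$. For an imprimitive group, \cite[Theorem~28]{HRS15} finds a line, parallel to an invariant subspace, that carries infinitely many core points. In \cite[Example~26]{HRS15} the core points in a translate of an invariant plane are given by a coprimality condition. The main result of this section shows what can happen in general.

\begin{theorem}\label{thm:transitive}
From a polynomial $F\in\zz[a_1,\dots,a_\nu]$ one can compute a transitive permutation group $\Gamma'\le\mathcal S_n$, a rational invariant subspace $W'\subseteq\rr^n$, vectors $z_0,z_1\in\zz^n$ and an integer $\mu$ with the following property. For every $a_1\in\zz$ there is a surjective map
\[
\{\text{core points of }\Gamma'\text{ in }z_0+a_1z_1+W'\}\longrightarrow\{(a_2,\dots,a_\nu)\in\zz^{\nu-1}:F(a_1,\dots,a_\nu)=0\}
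\]
whose fibers all have exactly $2^\mu$ elements. The group $\Gamma'$ acts regularly, and the map is given by polynomials of degree at most two.
\end{theorem}

For the proof we embed the lattice of Section~\ref{sec:matrix} in a permutation lattice. The larger group has to be transitive, yet it must not create new lattice points. To achieve this we add a $0/1$-vector that a projection can detect. This reduces lattice-freeness to a stabilizer, as in \cite[Proposition~24]{HRS15}.

\begin{lemma}\label{lem:transfer}
Let a finite group $\Gamma$ act on a lattice $\Lambda$, let $W$ be a rational invariant subspace, and let $M=\Lambda\cap W$. Suppose that the action on $M$ extends to a finite group $G\ge\Gamma$, and that $\Hom(M,\zz)$ is generated by a single $G$-orbit. Then there are a regular permutation group $\Gamma'\le\mathcal S_n$ and an injective affine map $\iota\colon\Lambda\otimes\rr\to\rr^n$ such that
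\begin{enumerate}
\item[(i)] $\iota^{-1}(\zz^n)=\Lambda$;
\item[(ii)] the linear part of $\iota$ maps $W$ onto a $\Gamma'$-invariant subspace;
\item[(iii)] $z\in\Lambda$ is a core point of $\Gamma$ if and only if $\iota(z)$ is a core point of $\Gamma'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ act on the functions $\zz^G$ by left translation. Let the orbit of $f$ generate $\Hom(M,\zz)$, and let the elements $g_i$ represent the cosets $\Gamma g_i$ in $G$. Since $\Lambda/M$ is torsion-free, we can extend $x\mapsto f(g_i^{-1}x)$ from $M$ to a homomorphism $f_i\colon\Lambda\to\zz$. Let $\psi_1,\dots,\psi_s$ be a basis of the homomorphisms $\Lambda\to\zz$ that vanish on $M$. We define $\Gamma$-equivariant maps $j_0,\dots,j_s\colon\Lambda\to\zz^G$ by
\[
j_0(z)(\gamma g_i)=f_i(\gamma^{-1}z),\qquad j_r(z)(\gamma g_i)=\psi_r(\gamma^{-1}z)\qquad(\gamma\in\Gamma,\ r\in[s]),
\]
and extend them linearly. For $x\in M$ we have $j_0(x)(g)=f(g^{-1}x)$ and $j_r(x)=0$ for $r\ge1$. In particular, $j_0$ is $G$-equivariant on $W$. The coordinates of $j_0,\dots,j_s$ together generate $\Hom(\Lambda,\zz)$.

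Let $A=\zz/q\times\zz/2$ for an even number $q\ge s+2$. We view the elements of $\zz^A$ as $q\times2$ arrays. Those with all row and column sums zero form an $A$-invariant direct summand $Y$ of rank $q-1$. The checkerboard array $\chi_0$ with entries $\pm1$ lies in $Y$, is primitive, and spans an $A$-invariant line. Choose $\chi_1,\dots,\chi_s$ so that $\chi_0,\dots,\chi_s$ are part of a basis of $Y$. Let $\Gamma'=G\times A$ act regularly on $\zz^G\otimes\zz^A=\zz^n$, and put
\[
\iota(z)=\vones_\Gamma\otimes e_{(0,0)}+\sum_{r=0}^sj_r(z)\otimes\chi_r,
\]
where $\vones_\Gamma\in\zz^G$ is the characteristic vector of $\Gamma$. This map is injective and $\Gamma$-equivariant. It satisfies (i), because the $\chi_r$ are part of a basis of $\zz^A$ and the coordinates of the $j_r$ generate $\Hom(\Lambda,\zz)$. Its linear part maps $W$ onto $j_0(W)\otimes\chi_0$, which proves (ii).

For (iii), let an integral point be the mean of $(g,\alpha)\iota(z)$ for a random element $(g,\alpha)\in\Gamma'$, with $\alpha=(\alpha_1,\alpha_2)$. Taking row sums in the second tensor factor annihilates $\zz^G\otimes Y$ and sends $(g,\alpha)\iota(z)$ to the $0/1$-vector $\vones_{g\Gamma}\otimes e_{\alpha_1}$. A random $0/1$-vector with integral mean is constant. Hence $g\Gamma$ and $\alpha_1$ are constant on the support. Column sums show the same for $\alpha_2$. So the support lies in one left coset of $\Gamma$, and by (i) we obtain
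\[
\conv(\Gamma'\iota(z))\cap\zz^n=\bigcup_{\gamma'\in\Gamma'}\gamma'\,\iota\bigl(\conv(\Gamma z)\cap\Lambda\bigr).
\]
Thus $\iota(z)$ is a core point of $\Gamma'$ if $z$ is a core point of $\Gamma$. The converse holds because core points of $\Gamma'$ are core points of its subgroup $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transitive}]
Take $\Gamma$ and $\Lambda$ from Section~\ref{sec:matrix} with $K=1$. We freeze the components
\begin{gather*}
k=1,\qquad v=\vones,\qquad u=\vones,\qquad y=1,\qquad w_0=h,\\
f_1=e_1,\qquad p_0=e_1+e_2,\qquad r_0=e_2-e_3,\qquad p_1=e_1+2a_1e_2.
\end{gather*}
The remaining $\mu=m-4$ vectors $w_t$ are free. They are the coordinates of a $\Gamma$-invariant subspace $W\cong(\rr^4)^\mu$. By \eqref{eq:L}, a point with the frozen components lies in $\Lambda$ if and only if its part $z=(k,v,w)$ lies in $L$. This means $w_t\in\hat w_t+2D$ for all free vectors. In particular,
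\[
M=\Lambda\cap W=(2D)^\mu.
\]
The points with the frozen components form an affine subspace $x_0+a_1x_1+W$. Here $x_0\in\Lambda$ is the point with configuration $\hat w$, and $x_1\in\Lambda$ has $p_1=2e_2$ as its only non-zero component.

We determine the core points in this subspace. By Lemmas~\ref{lem:parity}(i) and~\ref{lem:selector}(i), a core point passes all tests. By Proposition~\ref{prop:encoding} it then satisfies $w_t=\pm w(\xi)_t$ for all $t\in[m]$, where $\xi$ is a solution with $\xi_1=2a_1$. Conversely, such a solution and any choice of signs for the $\mu$ free vectors give a lattice point in the subspace. It is a core point by Lemmas~\ref{lem:selector}(ii) and~\ref{lem:parity}(ii). All vectors $w(\xi)_t$ are non-zero, and $2a_i$ is the product of the first two entries of $p_i$. So there are exactly $2^\mu$ core points for each zero of $F$ with first coordinate $a_1$.

It remains to apply Lemma~\ref{lem:transfer}. Let $H$ be the group that permutes the $\mu$ blocks of $W$ and acts on each block by arbitrary signed permutation matrices. It preserves $M$, and $\Gamma$ acts on $M$ through a homomorphism $\Gamma\to H$. We identify $\Gamma$ with the graph of this homomorphism in $G=\Gamma\times H$, and let $G$ act on $M$ through $H$. The dual lattice of $2D$ is generated by the vectors $\frac12(\pm e_i\pm e_j)$ with $i\ne j$. So $\Hom(M,\zz)$ is generated by one $G$-orbit. The lemma yields $\Gamma'$ and $\iota$, and its construction is effective. Put $z_0=\iota(x_0)$, and let $z_1$ and $W'$ be the images of $x_1$ and $W$ under the linear part of $\iota$. Then $\iota$ is a bijection from the core points of $\Gamma$ in $x_0+a_1x_1+W$ to those of $\Gamma'$ in $z_0+a_1z_1+W'$.
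\end{proof}

In Corollary~\ref{cor:undecidable} the dimension has to vary, since $\GL_n(\zz)$ has only finitely many conjugacy classes of finite subgroups. For the core points along an invariant subspace, one group is enough.

\begin{corollary}\label{cor:single}
There are a transitive permutation group $\Gamma'\le\mathcal S_n$ and a rational invariant subspace $W'$ such that no algorithm decides, given $z\in\zz^n$, whether $z+W'$ contains a core point. Equivalently, the orthogonal projection of the set of core points onto the invariant subspace $W'^\perp$ is not recursive.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:transitive} to the polynomial that Theorem~\ref{thm:dprm} provides for a recursively enumerable set $A$ that is not recursive. Then $z_0+a_1z_1+W'$ contains a core point if and only if $a_1\in A$.
\end{proof}

For this group, no description of the core set allows one to decide whether it meets a given translate of $W'$. This excludes any exact parametrization by finitely many mixed-integer linear systems with rational data, such as the one that \cite[Section~6]{HRS13} uses for products of symmetric groups. It does not exclude outer approximations or parametrizations for special classes of groups. Our last example shows that familiar open problems occur as questions about core points.

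\begin{example}
Let $F=a_2^3+a_3^3+a_4^3-a_1$. For the resulting transitive group, $z_0+a_1z_1+W'$ contains a core point if and only if $a_1$ is a sum of three integer cubes. So it contains none if $a_1\equiv\pm4\pmod9$. Whether it contains one for every other $a_1$ is the classical problem on sums of three cubes. $\blacksquare$
\end{example}

\end{document}
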